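# On the Error Tolerance of Smooth Optimization over Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often has to minimize a smooth function $F$ (a population risk) while seeing only a function $f$ (an empirical risk) with $|f-F|\le\nu$. When every point may be queried, Gaussian smoothing recovers the derivatives of $F$ from $f$. We consider a convex $F$ that can be probed only inside a given convex body in $\mathbb R^d$, where this remedy is unavailable. The largest tolerable error on arbitrary bodies has been open since the work of Risteski and Li (2016). At constant accuracy, it was known only to lie between $1/d$ and $1/\sqrt d$.

For gradient Lipschitz functions, neither bound is the answer. We show that the threshold for finding an $\epsilon$-minimizer with polynomially many queries is
$$\nu=\tilde\Theta\big(\max\{\epsilon^{3/2}/d^{3/4},\ \epsilon/d\}\big).$$
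Our algorithm replaces the Gaussian by an average of about $\sqrt d/\epsilon$ feasible points. The matching lower bound hides a vertex of a random polytope. We also obtain matching bounds under Hölder and higher-order smoothness, and show that the exponent $3/4$ governs the search for constrained stationary points of nonconvex functions.

## 1 Introduction

Sampling error, simulation bias and model misspecification all leave an optimizer with a function $f$ that is uniformly close to the true objective $F$ but has none of its regularity. Jin, Liu, Ge and Jordan (2018) showed how much of this error can be removed by smoothing. Convolving $f$ with $\mathcal N(0,\sigma^2I)$ turns an error $\nu$ in values into an error $O(\nu/\sigma)$ in gradients, with no dimension factor. By hiding a random direction, they proved that the resulting tolerance is optimal for finding approximate local minima in $\mathbb R^d$.

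This argument evaluates $f$ all around the current point. In many problems $f$ exists only on a constraint set $K$: a bandit must play a feasible action, and a uniform convergence bound covers only the hypothesis class. Risteski and Li (2016) determined the tolerable error for Lipschitz convex minimization over well-conditioned bodies such as the ball, and left arbitrary bodies open. The smooth case has since been studied on the ball. For general $K$, the best guarantee we know is still $\nu=O(\epsilon/d)$ (Belloni et al., 2015), which makes no use of smoothness.

This leaves two questions: **(1) Does smoothness let us tolerate more than $\epsilon/d$ on every convex body? (2) Is the ball the hardest body, and if not, what is the worst-case threshold?**

Smoothness does help on every body, and some bodies are polynomially harder than the ball. The table shows the bounds on $\nu$ for $\epsilon\ge d^{-1/2}$, up to logarithms.

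| Class | Previously achievable on all bodies | Previous impossibility bound | Threshold (this paper) |
|---|---|---|---|
| Gradient Lipschitz | $\epsilon/d$ | $\epsilon^{3/2}/d^{1/2}$ | $\epsilon^{3/2}/d^{3/4}$ |
| Hessian Lipschitz | $\epsilon/d$ | $\epsilon/d^{1/2}$ | $\epsilon^{5/4}/d^{5/8}$ |

On the ball, the power of $d$ at constant accuracy is $1/2$ regardless of smoothness. On worst-case bodies it is $1,\frac34,\frac58,\frac7{12},\dots$ for smoothness of order $1,2,3,4,\dots$. As applications, we find the thresholds for constrained nonconvex stationarity and for strongly convex minimization.

### 1.1 Related Work

Singer and Vondrák (2015) proved lower bounds for convex optimization with erroneous oracles. Risteski and Li (2016) obtained the threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ for Lipschitz functions on the ball. The closest work to ours is by Pasechnyuk-Vilensky et al. (2026). On the ball, they prove impossibility at $\tilde O(\epsilon^{3/2}/\sqrt d+\epsilon/d)$ for gradient Lipschitz functions, give a Hölder analogue, and match the first term on a Lipschitz subclass. Loginov et al. (2026) treat higher-order smoothness, again with thresholds of order $d^{-1/2}$ under operator-norm smoothness. Obozov et al. (2027) allow additional stochastic noise on every convex body and tolerate an adversarial error $\epsilon/(d\,\mathrm{polylog})$. Zrnic and Mazumdar (2022) give a gradient estimator that stays inside the simplex.

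Our plan follows Jin et al. (2018): bound the effect of $f-F$ through the directional variance of a smoothing score, then match this bound by hiding a direction. Several tools are also borrowed.

- John designs appear in linear bandits (Bubeck et al., 2012), and optimal designs give the factor $\sqrt d$ for misspecified linear models (Lattimore et al., 2020).
- Averaging a few sampled extreme points is Maurey's method. Our analysis of it uses Hoeffding's (1948) projection.
- Polynomial kernels for gradient estimation go back to Polyak and Tsybakov (1990).
- The lower bound uses random polytopes (Gluskin, 1981), infimal-convolution smoothing (Guzmán and Nemirovski, 2015), and the fact that few constraints determine a convex program (Clarkson, 1995).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B_x(R)$ for a ball, and $\Pi_K$ for Euclidean projection. A convex body is a compact convex set with nonempty interior. $C$ denotes a large absolute constant and $C_s$ one depending only on $s$. A tilde hides logarithmic factors.

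**Definition 1.** For $s\in[1,2]$, $F$ is **$(s,L)$-smooth** on $K$ if it is $C^1$ near $K$ and $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^{s-1}$ on $K$. For an integer $s\ge3$, it is $(s,L)$-smooth if it is $C^s$ near $K$ and $\|\nabla^sF\|\le L$ on $K$.

**Definition 2.** $F$ is **$B$-bounded** if $|F|\le B$ on $K$. A point $x\in K$ is an **$\epsilon$-minimizer** if $F(x)\le\min_KF+\epsilon$. A vector $g$ is an **$\eta$-subgradient** at $c$ on $P$ if $F(y)\ge F(c)+\langle g,y-c\rangle-\eta$ for all $y\in P$.

**Theorem 3** (John, 1948). *Let $E$ be the ellipsoid of least volume containing a convex body $P\subset\mathbb R^d$. There is a finitely supported distribution on $P$, with mean $c$ and covariance $\Sigma\succ0$, such that*
$$E=\{y:(y-c)^\top\Sigma^{-1}(y-c)\le d\}.$$
*Moreover, $c+(E-c)/d\subseteq P$.*

We call this distribution a *John design* of $P$.

**Theorem 4** (Belloni et al., 2015, Corollary 1). *If $F$ is convex and $B$-bounded on a convex body $K$, and $|f-F|\le\epsilon/(Cd)$ on $K$, then an $\epsilon$-minimizer can be found with probability $1-\delta$ from $\mathrm{poly}(d,B/\epsilon,\log\frac1\delta)$ values of $f$ on $K$.*

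Their statement is in expectation, for a Lipschitz function on a rounded body. To obtain this form, round $K$ by an affine map, shrink it by the factor $1-\epsilon/(8B)$ to make $F$ Lipschitz, and keep the best of several runs. We need it only for the branch $\epsilon/d$.

## 3 Main Results

**Assumption A.**

1. $K\subseteq\mathbb B_0(1)$ is a convex body in $\mathbb R^d$.
2. $F$ is convex, $B$-bounded with $B\ge1$, and $(s,1)$-smooth on $K$.
3. $f$ is a Borel function with $|f-F|\le\nu$ on $K$.

**Problem 1.** Given $K$ and $\epsilon\in(0,1]$, find an $\epsilon$-minimizer of $F$ using only values of $f$ at points of $K$.

For radius $R$ and smoothness constant $L$, divide $\epsilon,\nu,B$ by $LR^s$. The algorithm knows $K$, and we count only queries to $f$. We make no claim about running time. Our thresholds are worst-case over bodies, and a particular body may be easier.

### 3.1 The threshold for polynomially many queries

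For $s\in[1,2]$, define
$$\nu_s(\epsilon,d)=\max\Big\{\big(\epsilon/\sqrt d\big)^{1+1/s},\ \epsilon/d\Big\}.$$
The first term is the larger one when $\epsilon\ge d^{-(s-1)/2}$. It is attained by the following method.

> **Algorithm 1: Cutting planes with feasible smoothing**
>
> **Input:** body $P_0=K$, number of summands $N$, mini-batch size $m$, horizon $T$.
>
> For $t=0,\dots,T-1$:
>
> 1. Take a John design of $P_t$, with mean $c_t$ and covariance $\Sigma_t$.
> 2. Let $g_t$ be the average of $m$ independent copies of
> $$f\Big(c_t+\frac1N\sum_{i=1}^N\beta_i(X_i-c_t)\Big)\ \Sigma_t^{-1}\sum_{i=1}^N(12\beta_i-6)(X_i-c_t),$$
> where the $X_i$ are drawn from the design and the $\beta_i$ uniformly from $[0,1]$, all independently.
> 3. Set $P_{t+1}=\{y\in P_t:\langle g_t,y-c_t\rangle\le0\}$. If $g_t=0$, cut through $c_t$ in any direction.
>
> **Return** the $c_t$ with the smallest value of $f$.

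**Theorem 5 (Upper bound).** *Let $s\in[1,2]$ and let Assumption A hold with $\nu\le\nu_s(\epsilon,d)/C$. Then Problem 1 can be solved with probability $1-\delta$ using $\mathrm{poly}(d,B/\epsilon,\log\frac1\delta)$ queries. Whenever $\nu\le(\epsilon/\sqrt d)^{1+1/s}/1300$, Algorithm 1 does so with $N=\lceil(32\sqrt d/\epsilon)^{2/s}\rceil$.*

Call an integer $Q$ an *admissible budget* if $2\le d\le Q\le e^{d/10^5}$. In high dimension this covers every polynomial budget, unless $\epsilon$ is exponentially small.

**Theorem 6 (Lower bound).** *Let $s\in[1,2]$, $\epsilon\in(0,1]$, and let $Q$ be admissible. There is a centrally symmetric polytope $K$ with the following property. For every randomized algorithm making $Q$ queries, some pair $(F,f)$ satisfies Assumption A with $B=3$ and*
$$\nu\le C\,\nu_s(\epsilon,d)\ln Q,$$
*yet the algorithm returns an $\epsilon$-minimizer with probability at most $1/Q$.*

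Taking $s=2$ gives the threshold in the abstract. The hard functions are also $2.5\epsilon$-Lipschitz. The endpoint $s=1$ therefore shows that the algorithmic guarantee of Risteski and Li cannot extend to all bodies.

### 3.2 Extension: Higher-order smoothness

Beyond $s=2$, the exponent follows a different formula.

**Theorem 7.** *Let $s\ge3$ be an integer and $d^{-1/2}\le\epsilon\le1$. The first assertion of Theorem 5 and all of Theorem 6 hold with*
$$\nu_s(\epsilon,d)=\big(\epsilon/\sqrt d\big)^{1+1/(2s-2)}$$
*and with constants depending on $s$.*

For $s\ge3$, we do not determine the threshold when $\epsilon<d^{-1/2}$.

## 4 Overview of Analysis

### 4.1 Algorithm for Problem 1

Smoothing at radius $r$ turns the error $\nu$ into a gradient error of about $\nu\sqrt d/r$. A polytope in the unit ball may contain no ball of radius much above $d^{-1/2}$, and that radius only recovers the tolerance $\epsilon/d$. We need a wider perturbation that is still feasible.

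**Definition 8 (Feasible smoothing).** Let $P\subseteq K$ be a convex body whose John design has mean $c$ and covariance $\Sigma$. With $X_i,\beta_i$ as in Algorithm 1 and $k(\beta)=12\beta-6$, set
$$u_i=X_i-c,\qquad z=\frac1N\sum_{i=1}^N\beta_iu_i,\qquad \xi=\Sigma^{-1}\sum_{i=1}^Nk(\beta_i)u_i .$$

The point $c+z$ is a convex combination of points of $P$, and its typical distance from $c$ is at most $r=N^{-1/2}$. The vector $\xi$ plays the role of the Gaussian score.

**Lemma 9 (Property of smoothing).** *Under Assumption A with $s\in[1,2]$, the vector $\mathbb E[f(c+z)\xi]$ is an $\eta$-subgradient of $F$ at $c$ on $P$, where*
$$\eta=\nu\sqrt{12Nd}+4\sqrt d\,N^{-s/2}.$$

The second term is the cost of $z$ not being Gaussian. It is small even when $N\ll d$, because each summand explains at most a $1/N$ fraction of the variance of $\nabla F(c+z)$. In terms of the radius, the lemma says $\eta\lesssim\sqrt d\,(\nu/r+r^s)$. Choosing $r^s\approx\epsilon/\sqrt d$ gives the tolerance in Theorem 5. Cutting planes ensure that we only ever need a subgradient at the center of the current body. The proofs are in Appendix A.

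### 4.2 Lower bound

Let $K$ be the symmetric convex hull of many random unit vectors, one of which, $v_j$, is secret. The linear function $-\langle v_j,x\rangle$ leaks a signal of size $d^{-1/2}$. However, every point of $K$ is within distance $r$ of a combination of about $r^{-2}$ vertices. We build a convex function that, in effect, subtracts such a combination from $x$ before correlating it with $v_j$. The signal falls to $r/\sqrt d$, and the curvature needed is about $1/(r^2\sqrt d)$. Unit curvature allows $r=d^{-1/4}$, which gives $d^{-3/4}$.

**Lemma 10 (Scale-free hard family).** *Let $Q$ be admissible, $M=Q^8$, $\theta=9\sqrt{\ln Q/d}$ and $r\ge8\theta$. There are unit vectors $v_1,\dots,v_M$ generating a convex body $K=\mathrm{conv}\{\pm v_i\}$, convex $C^1$ functions $H_j$ on $\mathbb R^d$, a continuous function $\bar H$ on $K$, and closed sets $S_j\subseteq K$ such that:*

1. *Each $x\in K$ lies in $S_j$ for all but a fraction $6Q^{-3}$ of the indices $j$.*
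2. *On $S_j$, we have $|H_j-\bar H|\le4\theta r$ and $H_j>H_j(v_j)+\frac12$.*
3. *$H_j(0)=0$, $\|\nabla H_j\|\le\frac54$, and $\|\nabla H_j(x)-\nabla H_j(y)\|\le\frac{2\theta}{r^2}\min\{\|x-y\|,2r\}$.*

The oracle answers with $\bar H$ on $S_j$, so queries there reveal nothing about $j$. Because the algorithm knows all the vertices, property 1 must hold for all $x$ simultaneously. Appendix B gives the proof.

## 5 Applications

Both results below are proved in Appendix D. Here $K$ is a convex body of any diameter, $F$ is $B$-bounded and $(2,\ell)$-smooth on $K$, and $|f-F|\le\nu$ on $K$.

### 5.1 Stationary points of a nonconvex risk

Call $x\in K$ *$\epsilon$-stationary* if $\ell\|x-\Pi_K(x-\nabla F(x)/\ell)\|\le\epsilon$. Without constraints, Gaussian smoothing estimates $\nabla F$ to within $O(\ell\sigma\sqrt d+\nu/\sigma)$, so an error of order $\epsilon^2/(\ell\sqrt d)$ is tolerable. In the worst case, constraints reduce this by a factor $\tilde\Theta(d^{1/4})$.

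**Theorem 11.** *Let $F$ be possibly nonconvex, let $B\ge62\epsilon^2/\ell$, and put $\nu_*=\epsilon^2/(\ell d^{3/4})$.*

1. *If $\nu\le\nu_*/C$, an $\epsilon$-stationary point can be found with probability $1-\delta$ using $\mathrm{poly}(d,B\ell/\epsilon^2,\log\frac1\delta)$ queries in $K$.*
2. *For every admissible $Q$, there is a body on which, at error $\nu=C\nu_*\ln Q$, no algorithm with $Q$ queries has worst-case success probability above $1/Q$.*

### 5.2 Strongly convex risks

**Theorem 12.** *Let $F$ be $\mu$-strongly convex with $\kappa=\ell/\mu\ge2$, and let $B\ge6\epsilon$. Both parts of Theorem 11 hold for finding an $\epsilon$-minimizer, with*
$$\nu_*=\epsilon\max\{\kappa^{-1/2}d^{-3/4},\ d^{-1}\}$$
*and $\mathrm{poly}(d,\kappa,B/\epsilon,\log\frac1\delta)$ queries.*

## A Analysis of the Algorithm

### A.1 Proof of Lemma 9

The $u_i$ are independent and centered. Since $P\subseteq\mathbb B_0(1)$, we have $\|u_i\|\le2$ and $\mathbb E\|u_i\|^2\le1$. Hence $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le1/N$.

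Fix $y\in P$ and put $a=\Sigma^{-1}(y-c)$. Then $\langle\xi,y-c\rangle=\sum_ik(\beta_i)\langle a,u_i\rangle$. By Theorem 3,
$$\mathbb E[\langle a,u_1\rangle u_1]=y-c,\qquad\mathbb E\langle a,u_1\rangle^2\le d.\tag{1}$$

**The error $f-F$.** The summands of $\langle\xi,y-c\rangle$ are independent and centered, and $\mathbb Ek(\beta_1)^2=12$. By Cauchy–Schwarz,
$$\big|\mathbb E[(f-F)(c+z)\langle\xi,y-c\rangle]\big|\le\nu\sqrt{12Nd}.\tag{2}$$

**Integration by parts.** Let $\omega(\beta)=6\beta(1-\beta)$. It vanishes at $0$ and $1$, has integral $1$, is at most $3/2$, and satisfies $\omega'=-k$. Using symmetry among the summands and integrating by parts in $\beta_1$,
$$\mathbb E[F(c+z)\langle\xi,y-c\rangle]=N\,\mathbb E[k(\beta_1)\langle a,u_1\rangle F(c+z)]=\mathbb E\big[\omega(\beta_1)\langle a,u_1\rangle\langle u_1,\nabla F(c+z)\rangle\big].$$
Put $\bar g=\mathbb E\nabla F(c+z)$ and $\phi_i=\mathbb E[\nabla F(c+z)\mid\beta_i,u_i]-\bar g$. By (1), the last expression equals
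$$\langle\bar g,y-c\rangle+\mathbb E\big[\omega(\beta_1)\langle a,u_1\rangle\langle u_1,\phi_1\rangle\big].\tag{3}$$

**The influence of one summand.** The $\phi_i$ are independent, identically distributed and centered, and $\mathbb E\langle\nabla F(c+z)-\bar g,\phi_i\rangle=\mathbb E\|\phi_i\|^2$. Expanding $\mathbb E\|\nabla F(c+z)-\bar g-\sum_i\phi_i\|^2\ge0$ gives the first inequality in
$$N\,\mathbb E\|\phi_1\|^2\le\mathbb E\|\nabla F(c+z)-\bar g\|^2\le\mathbb E\|\nabla F(c+z)-\nabla F(c)\|^2\le N^{-(s-1)}.$$
The last step uses smoothness and Jensen's inequality. By Cauchy–Schwarz and (1), the second term of (3) has absolute value at most $3\sqrt d\,N^{-s/2}$.

**Convexity.** Take expectations in $F(y)\ge F(c+z)+\langle\nabla F(c+z),y-c-z\rangle$. We have $\mathbb EF(c+z)\ge F(c)$ and
$$\mathbb E\langle\nabla F(c+z),z\rangle=\mathbb E\langle\nabla F(c+z)-\nabla F(c),z\rangle\le\mathbb E\|z\|^s\le N^{-s/2}.$$
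Thus $F(y)\ge F(c)+\langle\bar g,y-c\rangle-N^{-s/2}$. Combining this with (2) and (3) proves the lemma. ∎

### A.2 Proof of Theorem 5

The next lemma is the usual analysis of the ellipsoid method.

**Lemma 13.** *Let $\nu\le\epsilon/8$ and $T>2d(d+1)\ln(8dB/\epsilon)$. If each $g_t$ is an $\epsilon/2$-subgradient at $c_t$ on $P_t$, then Algorithm 1 returns an $\epsilon$-minimizer.*

*Proof.* Each $c_t$ is interior to $P_t$, so every $P_t$ is a convex body. Let $E_t$ be its least-volume enclosing ellipsoid. Half of an ellipsoid lies in an ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times as large, so $\mathrm{vol}\,E_{t+1}\le e^{-1/(2d+2)}\mathrm{vol}\,E_t$. Also $\mathrm{vol}\,E_0\le d^d\,\mathrm{vol}\,K$ by Theorem 3. With $\alpha=\epsilon/(8B)$, it follows that $\mathrm{vol}\,P_T<\alpha^d\,\mathrm{vol}\,K$.

Let $x^*$ minimize $F$ on $K$. Some $y\in x^*+\alpha(K-x^*)$ must be removed at some step $t$. Then $y\in P_t$ and $\langle g_t,y-c_t\rangle\ge0$, so
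$$F(c_t)\le F(y)+\epsilon/2\le F(x^*)+2\alpha B+\epsilon/2=F(x^*)+3\epsilon/4.$$
Selecting the output by $f$ loses at most $2\nu\le\epsilon/4$. ∎

Suppose $\nu\le(\epsilon/\sqrt d)^{1+1/s}/1300$. The choice of $N$ gives $4\sqrt dN^{-s/2}\le\epsilon/8$ and $\sqrt{12N}\le157(\sqrt d/\epsilon)^{1/s}$. Lemma 9 therefore holds with $\eta\le\epsilon/4$.

Condition on the past at step $t$, and put $e_t=g_t-\mathbb Eg_t$. For all $y\in P_t$,
$$|\langle e_t,y-c_t\rangle|\le\sqrt d\,\|\Sigma_t^{1/2}e_t\|\le d\,\|\Sigma_t^{1/2}e_t\|_\infty .$$
Each sample satisfies $\|\Sigma_t^{1/2}f(c_t+z)\xi\|\le12BN\sqrt d$. Take $m=\lceil CB^2N^2d^3\epsilon^{-2}\ln(2dT/\delta)\rceil$. By Hoeffding's inequality, the right side above is at most $\epsilon/4$ with probability $1-\delta/T$.

A union bound and Lemma 13 prove the second assertion of Theorem 5. The first follows by using Theorem 4 when $\epsilon/d$ is the larger term. ∎

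## B Construction of the Hard Instance

Admissibility gives $\theta\le1/32$ and $Q\ge d>10^4$. We use concentration on the sphere (Ledoux, 2001): if $\varphi$ is $L$-Lipschitz and $v$ is a uniform unit vector, then $\Pr(|\varphi(v)-\mathbb E\varphi(v)|>Lt)\le2e^{-dt^2/4}$. In particular,
$$\Pr\big(|\varphi(v)-\mathbb E\varphi(v)|>L\theta\big)\le p:=Q^{-20}.\tag{4}$$

### B.1 The scale-free family

Draw $v_1,\dots,v_M$ independently and uniformly from the unit sphere. They span $\mathbb R^d$ almost surely. Split $[M]$ into $Q^4$ blocks of size $Q^4$, and let $I(j)$ be the complement of the block containing $j$.

Put $\lambda=2\theta/r^2$, so that $\lambda r\le1/4$. For $I\subseteq[M]$, define
$$K_I=\mathrm{conv}\{\pm v_i:i\in I\},\qquad W_I=\{w:|\langle w,v_i\rangle|\le\theta\ \text{ for all }i\in I\},$$
$$G_I(x,v)=\max_{w\in W_I}\Big\{\langle w,x\rangle-\frac{\|w+v\|^2}{2\lambda}\Big\}.$$
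Note that $|\langle w,x\rangle|\le\theta$ whenever $w\in W_I$ and $x\in K_I$. The hard functions are
$$H_j(x)=\max\Big\{\langle w,x\rangle-\frac{\|w+v_j\|^2}{2\lambda}\ :\ w\in W_{I(j)},\ \|w+v_j\|\le\lambda r\Big\}.\tag{5}$$

The key fact is that $G_I$ depends only weakly on $v$.

**Lemma 14.** *For $x\in K_I$ and $v\in W_I$, the maximizer $w$ defining $G_I(x,v)$ satisfies $\|w+v\|\le\lambda r$. Consequently, $G_I(x,\cdot)$ is $r$-Lipschitz on $W_I$. If $\|v\|\le1$, then $G_I(\cdot,v)$ is $\frac54$-Lipschitz on $K_I$.*

*Proof.* The point $-v$ is feasible, so optimality gives $\langle x-(w+v)/\lambda,\,-v-w\rangle\le0$. Therefore
$$\|w+v\|^2/\lambda\le\langle w+v,x\rangle\le2\theta=\lambda r^2.$$
Completing the square shows that $w=\Pi_{W_I}(\lambda x-v)$ and
$$G_I(x,v)=\tfrac\lambda2\|x\|^2-\langle v,x\rangle-\tfrac1{2\lambda}\mathrm{dist}(\lambda x-v,W_I)^2.$$
Thus $G_I$ is $C^1$, with $\nabla_vG_I=-(w+v)/\lambda$ and $\nabla_xG_I=w$. The Lipschitz bounds follow because $W_I$ and $K_I$ are convex. ∎

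For $x\in K_I$, set $\tilde G_I(x,v)=G_I(x,\Pi_{W_I}v)$, and let $\bar G_I(x)$ be its mean over a fresh uniform unit vector $v$. Projection is nonexpansive and $0\in W_I$. Hence, for unit $v$, $\tilde G_I$ is $r$-Lipschitz in $v$ and $\frac54$-Lipschitz in $x$. The reference function is $\bar H=\bar G_{[M]}$.

**Lemma 15.** *With positive probability, all of the following hold.*

- *(a) $|\langle v_i,v_j\rangle|\le\theta$ for all $i\ne j$.*
- *(b) For every block, with complement $I$, and every $x\in K_I$, fewer than $2d$ indices $j$ in the block satisfy $|\tilde G_I(x,v_j)-\bar G_I(x)|>2\theta r$.*
- *(c) For every unit vector $y$, fewer than $2d$ indices $j\in[M]$ satisfy $|\langle v_j,y\rangle|>2\theta$.*

*Proof.* By (4), part (a) fails with probability at most $M^2p=Q^{-4}$.

For (b), fix a block and condition on $\{v_i:i\in I\}$. This fixes $K_I$, $\tilde G_I$ and $\bar G_I$, while the vectors in the block remain independent and uniform. Take a $\theta^2$-net of $K_I$ of size at most $(1+2/\theta^2)^d\le Q^d$. At a given net point, the probability that $2d$ indices deviate by more than $\theta r$ is at most $(Q^4p)^{2d}$. Moving from a net point to a point within distance $\theta^2$ changes each deviation by at most $\frac52\theta^2\le\theta r$. So (b) fails with probability at most $Q^4Q^dQ^{-32d}$.

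For (c), the same argument with a $\theta$-net of the sphere gives failure probability at most $Q^d(Mp)^{2d}=Q^{-23d}$. The three probabilities sum to less than one. ∎

Fix such vectors from now on, and define
$$S_j=\{x\in K_{I(j)}:|H_j(x)-\bar H(x)|\le4\theta r\}.$$

### B.2 Proof of Lemma 10

**Property 3.** By (a), $\pm v_j\in W_{I(j)}$. The feasible set $D_j$ in (5) is therefore a compact convex set containing $-v_j$, and $H_j(0)=0$. The function $H_j$ is a maximum of affine functions, hence convex. Completing the square as above gives $\nabla H_j(x)=\Pi_{D_j}(\lambda x-v_j)$. This map is $\lambda$-Lipschitz and takes values within $\lambda r\le1/4$ of $-v_j$, which gives both gradient bounds.

**Property 2.** The first inequality is part of the definition of $S_j$. For $x\in K_{I(j)}$, the choice $w=-v_j$ gives $H_j(x)\ge-\theta$. On the other hand, $H_j(v_j)\le-1+\lambda r\le-3/4$.

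**Property 1.** Fix $x\in K$. We first show that removing a typical block hardly changes the mean $\bar G$.

For a unit vector $v$, consider the maximizer defining $G_{[M]}(x,v)$. The gradient of the objective at that point lies in the cone generated by the normals of the active constraints. By Carathéodory's theorem for cones, at most $d$ of these normals suffice. Removing a block that contains none of them leaves the maximizer optimal. Averaging over uniform $v$,
$$\sum_{\text{blocks }J}\Pr_v\big(G_{[M]\setminus J}(x,v)\ne G_{[M]}(x,v)\big)\le d.$$
Discard the at most $2d$ blocks for which this probability is at least $1/2$. By Carathéodory's theorem, $x$ is a convex combination of at most $d+1$ of the points $\pm v_i$. Discard their blocks too.

Let $I$ be the complement of a remaining block, so that $x\in K_I$. By (4), a uniform $v$ satisfies all of the following with probability at least $\frac12-(M+2)p>0$:

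- $v\in W_{[M]}\subseteq W_I$;
- $G_I(x,v)=G_{[M]}(x,v)$;
- $\tilde G_I(x,v)$ and $\tilde G_{[M]}(x,v)$ are each within $\theta r$ of their means.

For such a $v$ the projections do nothing, so $|\bar G_I(x)-\bar H(x)|\le2\theta r$.

Now let $j$ belong to this block. Since $v_j\in W_I$, Lemma 14 shows that the norm constraint in (5) is redundant at $x$. Hence $H_j(x)=\tilde G_I(x,v_j)$. By (b), $x\in S_j$ for all but $2d$ indices of the block. The overall fraction of exceptional indices is at most $(3d+1)/Q^4+2d/Q^4\le6Q^{-3}$. ∎

### B.3 Proof of Theorem 6

Let $h_j=\bar H$ on $S_j$ and $h_j=H_j$ on $K\setminus S_j$. By property 2, $|h_j-H_j|\le4\theta r$ on $K$.

**Lemma 16.** *Under property 1, for every algorithm with $Q$ queries there is an index $j$ such that its output on the oracle $h_j$ lies in $S_j$ with probability at least $1-1/Q$.*

*Proof.* Fix the algorithm's randomness and run it on $\bar H$. Its queries and output all lie in $S_j$, except for a fraction $6(Q+1)Q^{-3}\le1/Q$ of the indices $j$. For every other $j$, induction on the queries shows that the run on $h_j$ is identical. Average over the randomness and choose the best $j$. ∎

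Take
$$r=\max\{(8\epsilon\theta)^{1/s},\,8\theta\},\qquad F=2\epsilon H_j,\qquad f=2\epsilon h_j.$$
Since $\min\{t,2r\}\le2r^{2-s}t^{s-1}$ for $t>0$, property 3 makes $F$ an $(s,L)$-smooth function with $L=8\epsilon\theta r^{-s}\le1$. It is also convex, $2.5\epsilon$-Lipschitz and $3$-bounded on $K$. By property 2, $S_j$ contains no $\epsilon$-minimizer. Finally,
$$|f-F|\le8\epsilon\theta r\le64\max\{(\epsilon\theta)^{1+1/s},\ \epsilon\theta^2\}\le C\nu_s(\epsilon,d)\ln Q.$$
Lemma 16 completes the proof. ∎

## C Proof of Extension: Higher-Order Smoothness

### C.1 Upper bound

In Definition 8, replace $k$ by the polynomial of degree at most $s-1$ with
$$\int_0^1\beta^nk(\beta)\,d\beta=\mathbb 1\{n=1\}\qquad(0\le n\le s-1).$$
Put $\rho_l=l/(s-1)$ for $1\le l\le s-1$. Choose weights $\alpha_l$ solving the Vandermonde system $\sum_l\alpha_l\rho_l^n=\mathbb 1\{n=0\}$ for $0\le n\le s-2$. Define
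$$g=\sum_l\frac{\alpha_l}{\rho_l}\,\mathbb E[f(c+\rho_lz)\xi].$$
All query points lie in $P$. Fix $y\in P$. As in (2), replacing $f$ by $F$ changes $\langle g,y-c\rangle$ by at most $C_s\nu\sqrt{Nd}$.

Let $z'=z-\beta_1u_1/N$, which is independent of $(\beta_1,u_1)$. For $\rho\in(0,1]$, the point $c+\rho z'$ also lies in $P$. Expand $F(c+\rho z)$ in $\beta_1$ to degree $s-1$. The remainder is at most $(2\rho/N)^s/s!$, and integration against $k$ keeps only the linear term of the polynomial. By symmetry and (1),
$$\Big|\rho^{-1}\mathbb E[F(c+\rho z)\langle\xi,y-c\rangle]-\mathbb E\langle\nabla F(c+\rho z'),y-c\rangle\Big|\le C_s\sqrt d\,N^{1-s}.$$
Next, expanding $\nabla F(c+\rho z')$ in $\rho$ to degree $s-2$ gives
$$\Big\|\sum_l\alpha_l\nabla F(c+\rho_lz')-\nabla F(c)\Big\|\le C_s\|z'\|^{s-1}.$$
We have $\mathbb E\|z'\|\le N^{-1/2}$, and changing one summand changes $\|z'\|$ by at most $4/N$. The bounded differences inequality then gives $\mathbb E\|z'\|^{s-1}\le C_sN^{-(s-1)/2}$. By convexity of $F$, $g$ is an $\eta$-subgradient with
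$$\eta\le C_s\big(\nu\sqrt{Nd}+\sqrt d\,N^{1-s}+N^{-(s-1)/2}\big).$$

Take $N=\lceil(A\sqrt d/\epsilon)^{1/(s-1)}\rceil$ for a large constant $A=A(s)$. Since $\epsilon\ge d^{-1/2}$, we also have $N^{s-1}\ge A/\epsilon^2$. Thus the last two terms contribute at most $\epsilon/8$. So does the first, once $\nu$ is a small enough multiple of $(\epsilon/\sqrt d)^{1+1/(2s-2)}$. The sampling argument and Lemma 13 now apply as in Appendix A.2. ∎

### C.2 Lower bound

The functions (5) need not be twice differentiable, so we use smoothed soft thresholding instead. Take vectors satisfying parts (a) and (c) of Lemma 15. Let $V=\{\pm v_i\}$ and $K=\mathrm{conv}\,V$.

Fix a convex $C^\infty$ function $\psi_0$ that equals $0$ for $t\le1$ and $t-\frac32$ for $t\ge2$. For $\tau\ge2\theta$, put $\psi(t)=\tau\psi_0(t/\tau)$ and define
$$H_j(x)=-\langle v_j,x\rangle+\sum_{u\in V\setminus\{\pm v_j\}}(\theta+\langle u,v_j\rangle)\,\psi(\langle u,x\rangle),$$
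$$\bar H(x)=\theta\sum_{u\in V}\psi(\langle u,x\rangle),\qquad Z(x)=x-\sum_{u\in V}\psi(\langle u,x\rangle)\,u.$$
By (a), the coefficients $\theta+\langle u,v_j\rangle$ lie in $[0,2\theta]$, so $H_j$ is convex.

**Few terms are active.** Write $x\in K$ as $\sum_ia_iv_i$ with $\|a\|_1\le1$, and put $t_i=\langle v_i,x\rangle$. Then $|t_i-a_i|\le\theta\le\tau/2$. Only indices in $\mathcal A=\{i:|t_i|>\tau\}$ contribute to the sums or their derivatives. For these indices, $|a_i|>\tau/2$ and $|t_i|\le2|a_i|$. Hence
$$|\mathcal A|\le2/\tau,\qquad\sum_{u\in V}\psi(\langle u,x\rangle)\le2,\qquad|H_j(x)|\le1+4\theta\le\tfrac54.$$

**Smoothness.** The Gram matrix of $\{v_i:i\in\mathcal A\}$ has norm at most $1+\theta|\mathcal A|\le2$. For unit vectors $e_1,\dots,e_s$, Cauchy–Schwarz therefore gives
$$|\nabla^sH_j(x)[e_1,\dots,e_s]|\le2\theta\|\psi^{(s)}\|_\infty\sum_{i\in\mathcal A}|\langle v_i,e_1\rangle\langle v_i,e_2\rangle|\le C_s\theta\tau^{1-s}.$$

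**The residual is short.** We have $Z(x)=\sum_ib_iv_i$ with $b_i=a_i-\psi(t_i)+\psi(-t_i)$. Since $0\le t-\psi(t)\le\frac32\tau$ for $t\ge0$, we get $\|b\|_\infty\le2\tau$. Also $\|b\|_1\le3$. Thus
$$\|Z(x)\|^2\le\|b\|_\infty\|b\|_1+\theta\|b\|_1^2\le16\tau.$$

**Hiding.** Let $S_j=\{x\in K_{[M]\setminus\{j\}}:|\langle v_j,Z(x)\rangle|\le8\theta\sqrt\tau\}$. By Carathéodory's theorem and (c), each $x\in K$ lies in all but $3d+1$ of these sets. This gives property 1 of Lemma 10.

On $S_j$ we have $|\langle v_j,x\rangle|\le\theta<\tau$, so the terms $u=\pm v_j$ in $\bar H$ and $Z$ vanish. Consequently, on $S_j$,
$$|H_j(x)-\bar H(x)|=|\langle v_j,Z(x)\rangle|\le8\theta\sqrt\tau,\qquad H_j(x)\ge-\theta,$$
whereas $H_j(v_j)=-1$ by (a).

Define $h_j$ as in Appendix B.3, and take
$$F=2\epsilon H_j,\qquad f=2\epsilon h_j,\qquad\tau=\max\{(2C_s\epsilon\theta)^{1/(s-1)},\,2\theta\}.$$
Then $F$ is $(s,1)$-smooth and $3$-bounded, and $S_j$ contains no $\epsilon$-minimizer. Because $\epsilon\ge d^{-1/2}$ and $s\ge3$, we have $d^{-1/2}\le(\epsilon/\sqrt d)^{1/(s-1)}$. Therefore
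$$|f-F|\le16\epsilon\theta\sqrt\tau\le C_s(\epsilon/\sqrt d)^{1+1/(2s-2)}\ln Q.$$
Lemma 16 completes the proof of Theorem 7. ∎

## D Proofs for the Applications

### D.1 Proof of Theorem 11

**Upper bound.** We use proximal steps. Put $R=\epsilon/(2\ell)$ and $\gamma=\epsilon^2/(16\ell)$. At the current point $x$, the function $\Phi(y)=F(y)+\frac\ell2\|y-x\|^2$ is convex and $(2,2\ell)$-smooth on the body $P=K\cap\mathbb B_x(R)$.

After rescaling, accuracy $\gamma$ becomes $\gamma/(2\ell R^2)=1/8$. So Theorem 5 finds a $\gamma$-minimizer $y$ of $\Phi$ on $P$ when $\nu\le\nu_*/C$. We may assume $\nu\le\gamma/2$. Move to $y$ if $f(y)\le f(x)-2\gamma$, and otherwise return $x$. Each move lowers $F$ by at least $\gamma$, so there are at most $1+2B/\gamma$ calls. Split the failure probability among them.

Suppose $x$ is not $\epsilon$-stationary, and let $q=\Pi_K(x-\nabla F(x)/\ell)-x$. Then $\|q\|>2R$, and the projection inequality gives $\langle\nabla F(x),q\rangle\le-\ell\|q\|^2$. The point $x+Rq/\|q\|$ lies in $P$, and its $\Phi$-value is at most
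$$F(x)-R\epsilon+\ell R^2=F(x)-4\gamma.$$
Hence $F(y)\le\Phi(y)\le F(x)-3\gamma$, and the algorithm moves. The returned point is therefore $\epsilon$-stationary.

**Lower bound.** Apply Lemma 10 with $r=\sqrt{2\theta}$, which is at least $8\theta$. Then $H_j$ is $(2,1)$-smooth. For $x\in S_j$, put $g=\nabla H_j(x)$ and $x^+=\Pi_K(x-g)$. Convexity and the projection inequality give
$$\tfrac12<\langle g,x-v_j\rangle\le\langle g,x-x^+\rangle+\langle x^+-x,\,v_j-x^+\rangle\le\tfrac{13}4\|x-x^+\|.$$
So $\|x-x^+\|>1/7$.

Now let $R=7\epsilon/\ell$. On the body $RK$, take $F(x)=\ell R^2H_j(x/R)$ and $f(x)=\ell R^2h_j(x/R)$. Then $F$ is $(2,\ell)$-smooth and $62\epsilon^2/\ell$-bounded, and no point of $RS_j$ is $\epsilon$-stationary. The error is at most $4\theta r\ell R^2\le C\nu_*\ln Q$. Apply Lemma 16. ∎

### D.2 Proof of Theorem 12

**Upper bound.** If $F(x)-\min_KF\le\Delta$, the minimizer lies within $R=\sqrt{2\Delta/\mu}$ of $x$. Apply Theorem 5 on $K\cap\mathbb B_x(R)$ with accuracy $\Delta/2$. The rescaled accuracy is $1/(4\kappa)$, so the tolerated error is $2\kappa\Delta\,\nu_2(\frac1{4\kappa},d)/C$. This is at least a constant multiple of $\nu_*$ while $\Delta\ge\epsilon$. Start from $\Delta=2B$ and halve until $\Delta\le\epsilon$, splitting the failure probability among the stages.

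**Lower bound.** Apply Lemma 10 with $r=\max\{\sqrt{8\theta/\kappa},8\theta\}$, and put $R=\sqrt{2\epsilon/\mu}$. On $RK$, take
$$F(x)=4\epsilon H_j(x/R)+\tfrac\mu2\|x\|^2,$$
and define $f$ in the same way with $h_j$. The function $F$ is $\mu$-strongly convex and $6\epsilon$-bounded. Its gradient has Lipschitz constant at most $\mu(4\theta/r^2+1)\le\ell$.

The quadratic term lies in $[0,\epsilon]$, so by property 2, $RS_j$ contains no $\epsilon$-minimizer. The error is at most $16\epsilon\theta r\le C\nu_*\ln Q$. Apply Lemma 16. ∎
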